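# Size-Independent Complexity of Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the average of $m$ convex Lipschitz functions, each of a fixed number $d\ge2$ of variables, over a known convex subset of the unit cube. The functions have smoothness order $s\in[1,2]$, ranging from nonsmooth functions to functions with Lipschitz gradients. We count evaluations, each of which returns one value and one subgradient of every function; all other computations are free. We prove that the number of evaluations needed for accuracy $\varepsilon$, in the worst case over all sizes $m$, is

$$\varepsilon^{-\kappa},\qquad \kappa=(1-2/d)/(s+1),$$

up to powers of $\log(1/\varepsilon)$. For $d=2$, $O(\log^4(1/\varepsilon))$ evaluations suffice for every size. For $d\ge3$, no method has a bound polylogarithmic in $m/\varepsilon$, even with derivatives of all orders. For $d\ge3$ and $\varepsilon=m^{-c}$ with fixed $c\ge3/2$, the complexity lies between $m^{1/2-1/d-o(1)}$ and $m^{1/2-1/(2d-2)+o(1)}$. For solvable systems of concave Lipschitz inequalities, with accuracy measured by the largest violation, the exponent is $1-2/d$, up to powers of $\log(m/\varepsilon)$. The lower bounds use polytopes with exponentially many vertices.

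**Key Words.** Partially separable functions, primal-dual methods, cutting planes, evaluation complexity, lower bounds.

## 1. Introduction

When Polyak and Griva (Ref. 1) tested their primal-dual nonlinear rescaling method, they found that the number of Newton steps hardly changed with the size of the problem. Their hot start theorem explains the final steps, with constants that depend on the problem. Their global estimates still contain the square root of the size.

Large nonlinear programs are usually assembled from element functions of a few variables each (Ref. 2). This raises the question of whether sparsity and convexity alone allow an iteration count independent of the size, and at what price in the accuracy. We answer this question for the number of evaluations of the problem data.

The known size-independent bounds are powers of $1/\varepsilon$.

- (i) The subgradient method needs $O(\varepsilon^{-2})$ evaluations (Ref. 3).
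- (ii) The fast gradient method needs $O(\varepsilon^{-1/2})$ evaluations for elements with Lipschitz gradients. Combined with smoothing, it needs about $\varepsilon^{-1}$ for nonsmooth elements (Ref. 4).
- (iii) Approximating all the elements in advance takes about $\varepsilon^{-d/2}$ evaluations (Refs. 5–6).

For high accuracy, separable problems ($d=1$) can be reduced to linear programs (Refs. 7–8). For general $d$, interior-point methods take about $\sqrt m$ iterations (Ref. 9).

The work closest to ours is by Dong, Jiang, Lee, Padmanabhan, and Ye (Ref. 10). They need only $O(m\log(m/\varepsilon))$ calls to single elements, but the calls are made one after another. Lower bounds on the number of rounds of calls are known for functions that depend on all the variables (Refs. 11–12). Those bounds do not apply to small elements.

Our first contribution is a deterministic primal-dual method. For $m$ Lipschitz elements of $d$ variables and smoothness order $s$, it needs

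$$O\big(\min\{\varepsilon^{-\kappa},\ m^{1/2-1/(2d-2)}\}\,\log^4(1/\varepsilon)\big)$$

evaluations (Theorem 5.1). Neither self-concordance nor second-order conditions are assumed. For three variables, the exponents $1$ and $1/2$ in (ii) become $1/6$ and $1/9$. For two variables, both become zero. The auxiliary problems of the method are explicit convex programs, and we do not estimate their arithmetic cost.

Our second contribution is a lower bound showing that $\kappa$ is the best possible exponent for every $d\ge3$ and $s\in[1,2]$ (Theorem 6.1). It holds for randomized methods, infinitely differentiable elements, and derivatives of all orders, so it covers Newton-type methods. The feasible set is a known polytope whose description may be long. In this model, size independence at high accuracy can be guaranteed exactly when $d\le2$.

Our third contribution concerns inequality constraints with accuracy measured by the largest violation, as in the merit function of Ref. 1. Up to powers of $\log(m/\varepsilon)$, the sharp exponent is then $1-2/d$ (Theorem 7.1).

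The method builds on three earlier ideas: cutting outer models at centroids (Ref. 10), increasing the weights of violated constraints (Ref. 13), and polyhedral approximation (Refs. 5–6). The lower bound combines pointer chasing (Ref. 14), secret sharing (Ref. 15), polynomial designs (Ref. 16), and a labeling in the spirit of tree codes (Ref. 17).

Section 2 states the problem. Sections 3 and 4 develop the two parts of the method, and Section 5 combines them. Section 6 proves the lower bounds. Section 7 treats inequality constraints, and Section 8 lists open questions.

## 2. Problem Formulation and Basic Assumptions

Fix $d\ge2$ and $s\in[1,2]$, and let $B=[-1,1]^d$. We write $\operatorname{avg}$ for the average over $i=1,\dots,m$. The problem is

$$F^*=\min\{F(x)\mid x=(x_1,\dots,x_m)\in X\},\qquad F(x)=\operatorname{avg}f_i(x_i). \tag{1}$$

Norms are Euclidean, and we make the following assumptions.

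(A) The set $X\subset B^m$ is nonempty, compact, convex, and known.

(B) Each $f_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. If $s>1$, then also $\|\nabla f_i(y)-\nabla f_i(z)\|\le\|y-z\|^{s-1}$.

Variables shared by several elements are expressed through linear equations in $X$. The same device covers elements that depend on $d$ linear forms.

An *evaluation* at $x\in\mathbb R^{dm}$ returns $f_i(x_i)$ and a subgradient $f_i'(x_i)$ for all $i$. As in exterior-point methods, $x$ need not belong to $X$. An *$\varepsilon$-solution* is a point $x\in X$ with $F(x)\le F^*+\varepsilon$. We assume $0<\varepsilon\le1/4$ and set

$$L=\log(1/\varepsilon),\qquad \kappa=(1-2/d)/(s+1).$$

The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. The same holds for the constants in $O(\cdot)$.

After subtracting $f_i(0)$, we have $|f_i|\le3\sqrt d$ on $2B$. Put

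$$R=3\sqrt d+1,\qquad Z=2B\times[-R,R],\qquad \delta=1/(60+12R).$$

For an affine function $a$ on $\mathbb R^d$ and a point $\xi=(y,\tau)$, define the slack

$$a[\xi]=\tau-a(y).$$

Let $\mathcal B_i$ be the set of affine functions that support $f_i$ at points of $B$. Then $|b[\xi]|\le3R$ for $b\in\mathcal B_i$ and $\xi\in Z$. For $y\in B$, we have $\tau\ge f_i(y)$ if and only if $b[\xi]\ge0$ for all $b\in\mathcal B_i$.

Each evaluation gives an affine minorant of $f_i$, called a cut. Let $g_i$ be the maximum of the cuts found so far. The *outer model* is

$$O_i=\{(y,\tau)\in Z\mid \tau\ge g_i(y)\}.$$

It only shrinks as the method proceeds. It always contains $Z\cap\operatorname{epi}f_i$, and hence $2B\times[R-1,R]$.

For affine functions $a=(a_1,\dots,a_m)$, the dual objective is

$$\Psi(a)=\min_{x\in X}\operatorname{avg}a_i(x_i).$$

If $a_i[\cdot]\ge0$ on $O_i$ for all $i$, then $\Psi(a)\le F^*$.

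We use three known facts.

(F1) Let a log-concave density have mean $\bar u$ and covariance $\Sigma$. Any halfspace containing a point $\bar u+\Sigma^{1/2}v$ with $\|v\|\le1/10$ has probability at least $1/e-1/10>1/4$ (Ref. 18, Section 5).

(F2) If $\theta\ge0$ has a log-concave density, then $E\theta^k\le k!(E\theta)^k$ (Ref. 19). Hence $E\exp(\theta/(10E\theta))\le10/9$.

(F3) Let a convex function have variation at most $V$ on a cube in $\mathbb R^k$. After $O(k\log(2+V/\eta))$ steps of the center-of-gravity method, the best query point is $\eta$-optimal (Ref. 3).

## 3. Rescaled Dual Problem and Multipliers Method

Fix $0<\mu\le2R$. Let

$$p=\lceil C\log(1/(\delta\mu))\rceil,\qquad p'=p+d+2,\qquad \eta=\delta/(40p'),$$

with $C$ large enough. We first consider one element and drop its index.

A *margin* is an affine function $\rho$ with $\delta\mu\le\rho\le2$ on $O$. We replace the infinitely many dual constraints $a[\xi]\ge0$ by the single constraint

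$$J(a)=\int_O\rho(\xi)^p\,a[\xi]^{-p'}\,d\xi\le1,$$

where $J(a)=\infty$ unless $a[\cdot]>0$ on $O$.

Extend affine functions of $\xi$ linearly to the points $u=\theta(1,\xi)\in\mathbb R^{d+2}$. Let $\mathcal K=\{\theta(1,\xi)\mid\theta\ge0,\ \xi\in O\}$. Integration in $\theta$ gives

$$J(a)=\frac1{(p'-1)!}\int_{\mathcal K}\rho(u)^p e^{-a[u]}\,du. \tag{2}$$

This identity includes the infinite values, because $p'>d+1$. Thus $J$ is convex and lower semicontinuous, and it is smooth on the open set where it is finite.

Suppose that $J(a)=1$. Then (2) defines a log-concave probability density on $\mathcal K$. Write its mean as $\bar u=\bar\theta(1,\hat z)$, with $\hat z=(z,\tau)$, and its covariance as $\Sigma$. The point $\hat z$ is the centroid of $O$ for the weight $\rho^pa[\cdot]^{-p'-1}$, and

$$\bar\theta=p'/a[\hat z].$$

By (F1), the $2(d+2)$ points $\bar u\pm\Sigma^{1/2}e_k/10$ are interior to $\mathcal K$, where the $e_k$ are the coordinate vectors. The corresponding points of $O$ are called the *test points*. The element *passes* if all of them belong to $\operatorname{epi}f$, and it *fails* otherwise.

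**Lemma 3.1.** Let $J(a)=1$ and $z\in B$. Then:

(i) $a[\hat z]\le4\rho(\hat z)$, and $a[\xi]\ge\rho(\xi)/2$ on $O$.

(ii) If the element passes, then for all $b\in\mathcal B$ and $\xi\in O$,

$$|b[\xi]|\le \frac{Cp}{\delta\mu}\,b[\hat z]\,a[\xi].$$

In particular, $b[\hat z]\ge0$.

(iii) Suppose that the element fails. Add the cuts at the test points, and replace $\rho$ by a margin not exceeding $(1+\eta)\rho$. Then $a+\rho(\hat z)/(20p')$ satisfies the new constraint.

**Proof.** (i) The set where $\rho/a[\cdot]\le1/2$ contributes to $J(a)$ at most

$$2^{-p'}(\delta\mu)^{-d-2}\operatorname{vol}Z\le1/2. \tag{3}$$

The ratio $\rho(\hat z)/a[\hat z]$ is the mean of $\rho/a[\cdot]$ for the probability density $\rho^pa[\cdot]^{-p'}$. Hence it is at least $1/4$.

It follows that $a(z)\ge-C$. Since $a\le R$ on $2B$ and $z\in B$, the slope of $a$ is bounded, and $a[\cdot]\le C$ on $O$.

Suppose that $a[\xi_0]<\rho(\xi_0)/2$. The affine function $2\rho/3-a[\cdot]$ is at least $\delta\mu/6$ at $\xi_0$ and at least $-C$ on $O$. So it is nonnegative on $\xi_0+c\delta\mu(O-\xi_0)$. Then

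$$J(a)\ge(3/2)^{p'}2^{-d-2}(c\delta\mu)^{d+1}>1,$$

which is a contradiction.

(ii) The linear function $b[\cdot]$ is nonnegative at the points $\bar u\pm\Sigma^{1/2}e_k/10$. Its standard deviation is therefore at most $Cb[\bar u]$, and $E|b[u]|\le Cb[\bar u]$.

Let $v=(1,\xi)/a[\xi]$. For $u\in\mathcal K$, the density at $u+v$ is at least $1/e$ times the density at $u$. Hence $E|b[u+v]|\le e\,E|b[u]|$, and

$$|b[\xi]|/a[\xi]=|b[v]|\le(1+e)E|b[u]|\le C\bar\theta\,b[\hat z].$$

By (i), $\bar\theta\le2p'/(\delta\mu)$.

(iii) By (F1), the new cone has probability at most $3/4$. By (i), $\rho(\hat z)/(20p')\le1/(10\bar\theta)$. Formula (2) and (F2) now bound the new integral by $e^{\eta p}(3/4+1/9)<1$. □

We now describe the multipliers method. Its input consists of affine functions $\ell_i$ such that

$$\ell_i[\cdot]\ge0\ \text{ on }O_i,\qquad F^*-\Psi(\ell)\le\mu, \tag{4}$$

and a set $I$ of indices for which $\ell_i[\cdot]\le4R$ on $Z$. The margins are

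$$\rho_i=w_i+\delta\ell_i[\cdot]\quad(i\in I),\qquad \rho_i=w_i\quad(i\notin I).$$

Initially, $w_i=\delta\mu$. Iteration $t$ consists of the following operations.

Step 1. Find a saddle point $(a^t,z^t)$ of $\operatorname{avg}a_i(z_i)$, maximizing subject to $J_i(a_i)\le1$ and minimizing over $z\in X$.

Step 2. Evaluate each element at its test points, and add the cuts.

Step 3. For each element that fails, set $w_i:=\min\{1,(1+\eta)w_i\}$.

One iteration takes $2(d+2)$ evaluations. Let $n=\lceil Cp^2\rceil$, with $C$ so large that $n$ failures force $w_i=1$. Let $\mathcal F_i$ be the set of iterations at which element $i$ fails.

**Lemma 3.2.** The method is well defined. We have $J_i(a_i^t)=1$, and the centroids have the form $\hat z_i^t=(z_i^t,\tau_i^t)$. For any number of iterations:

(i) $\operatorname{avg}\sum_{t\in\mathcal F_i}\rho_i^t(\hat z_i^t)\le40p'\mu$.

(ii) The fraction of indices with $|\mathcal F_i|\ge n$ is at most $2\delta\mu$.

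(iii) $\Psi(\ell)-\mu\le\Psi(a^t)\le F^*$, and $\operatorname{avg}\tau_i^t\le\Psi(a^t)+24\delta\mu$.

**Proof.** By (3), the functions $\ell_i-2w_i$ are feasible. Feasible functions are at most $R$ on $2B$, while $X\subset B^m$. So the feasible upper level sets of $\Psi$ are compact, and a maximizer exists. The minimax theorem then gives a saddle point.

The function $a_i^t$ maximizes $a(z_i^t)$ subject to $J_i(a)\le1$. The constraint is active, since otherwise a constant could be added. The Lagrange condition says that the linear functional

$$v\mapsto\int_{O_i}v(y)\,\rho_i(\xi)^p\,a_i^t[\xi]^{-p'-1}d\xi$$

on affine functions is proportional to $v\mapsto v(z_i^t)$. This identifies the centroid.

(i) Adding cuts does not increase $J_i$. Therefore, by Lemma 3.1(iii),

$$\Psi(a^{t+1})\ge\Psi(a^t)+\operatorname{avg}\mathbf 1_{\{t\in\mathcal F_i\}}\,\rho_i^t(\hat z_i^t)/(20p').$$

All these values lie between $\Psi(\ell)-2\delta\mu$ and $F^*$. This interval has length at most $2\mu$, which proves (i) and the first part of (iii).

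(ii) By (i), we always have $\operatorname{avg}w_i\le\delta\mu+40\eta p'\mu=2\delta\mu$.

(iii) Put $\gamma=\operatorname{avg}\tau_i^t-\Psi(a^t)=\operatorname{avg}a_i^t[\hat z_i^t]$. Then

$$\operatorname{avg}\ell_i[\hat z_i^t]\le\operatorname{avg}\tau_i^t-\Psi(\ell)\le\gamma+\mu.$$

Lemma 3.1(i) gives $\gamma\le8\delta\mu+4\delta(\gamma+\mu)$, so $\gamma\le24\delta\mu$. □

## 4. Approximation of the Elements

Lemma 3.2 limits the number of failures. To limit their size, we improve the outer models in advance.

In this section, $\varepsilon\le\alpha\le C$, $0<h\le1$, and $\log(1/h)=O(L)$. The first lemma is an oracle version of the construction in Refs. 5–6.

**Lemma 4.1.** Let $\varphi$ be convex and $C$-Lipschitz on $\mathbb R^k$, where $k=d-1$, and let $\Gamma=[-1,1]^k$. In $O(h^{-(d-2)/2}L)$ evaluations, one can find cuts whose maximum $\gamma$ has the following property. If $y\in\Gamma$ and $\gamma(y)\le\alpha$, then every affine $v\le\varphi$ satisfies

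$$v(y)\le2\alpha+2h\|\nabla v\|.$$

**Proof.** Take a $\sqrt h$-net of the sphere of radius $2\sqrt k$, with $O(h^{-(k-1)/2})$ points. For each $q$ in the net, apply (F3) on $\Gamma$ to

$$\|z-q\|^2/2+(5k/\alpha)(\varphi(z)-\alpha)_+,$$

with $CL$ steps. Let $z_q$ be the best query point, and let $\gamma$ be the maximum of all the cuts of $\varphi$ obtained.

Let $\psi=(5k/\alpha)(\gamma-\alpha)_+$ on $\Gamma$, and $\psi=\infty$ elsewhere. For any $q\in\mathbb R^k$, let $z(q)$ minimize $\|z-q\|^2/2+\psi(z)$.

For $q$ in the net, the answers received are also valid for this model function. So (F3) shows that $z_q$ is $h^2/2$-optimal for it. Strong convexity gives $\|z_q-z(q)\|\le h$. Comparison with the given point $y$, at which $\psi(y)=0$, gives $\psi(z_q)\le5k$. Hence $\varphi(z_q)=\gamma(z_q)\le2\alpha$.

This settles the case $\nabla v=0$. Otherwise, let $u=\nabla v/\|\nabla v\|$. Send a point of $\Gamma$ to the sphere in the direction $u$, and then apply $z(\cdot)$. This is a continuous map of $\Gamma$ into itself, so it has a fixed point. We obtain a point $q_0$ on the sphere such that

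$$r_0:=q_0-z(q_0)=\lambda u,\qquad\lambda\ge1.$$

Choose $q$ in the net with $\|q-q_0\|^2\le h$, and put $r=q-z(q)$. Since $r_0\in\partial\psi(z(q_0))$ and $r\in\partial\psi(z(q))$,

$$\begin{aligned}(r_0,y-z(q))&=(r_0,y-z(q_0))+(r,z(q_0)-z(q))+(r_0-r,z(q_0)-z(q))\\&\le\psi(y)-\psi(z(q))+\|q_0-q\|^2/4\le h.\end{aligned}$$

Thus $(u,y-z_q)\le2h$, while $v(z_q)\le2\alpha$. □

The next lemma adds one dimension at the cost of a logarithm. We write $\operatorname{osc}$ for the maximum minus the minimum.

**Lemma 4.2.** Let $f$ be an element, and let $Q$ be a parallelotope centered at $0$ with diameter at most $C$. Let $\ell$ be affine, with $\|\nabla\ell\|\le2$ and $f(x)-\ell(x)\le\alpha$. After $O(h^{-(d-2)/2}L^2)$ evaluations, the following holds. If $y\in x+Q$, $g(y)-\ell(y)\le\alpha$, and $b\in\mathcal B$, then $v=b-\ell$ satisfies

$$v(y)\le4\alpha+(-v(x))_++Ch\operatorname{osc}_{x+Q}v.$$

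**Proof.** Apply Lemma 4.1 to $f-\ell$ on every facet of $x+2^{-j}Q$ with $h/2\le2^{-j}\le1$, parametrizing the facet affinely by $\Gamma$.

If $y\in x+hQ$, the claim follows from $v(x)\le\alpha$. Otherwise, $y'=x+\lambda(y-x)$ lies on one of these facets for some $\lambda\in[1/2,1]$. By convexity, $g(y')-\ell(y')\le\alpha$. Hence

$$v(y')\le2\alpha+Ch\operatorname{osc}_{x+Q}v.$$

It remains to use $v(y)=v(y')/\lambda-(1/\lambda-1)v(x)$. □

## 5. Primal-Dual Method and Its Complexity

**Theorem 5.1.** Under Assumptions (A) and (B), a deterministic method finds an $\varepsilon$-solution of (1) in $O(ML^4)$ evaluations, where

$$M=\min\{\varepsilon^{-\kappa},\ m^{(d-2)/(2d-2)}\}.$$

**Proof.** A *$\mu$-pair* consists of points $\hat x_i=(x_i,t_i)$ and affine functions $\ell_i$ with two properties. First,

$$x\in X,\qquad t_i\ge f_i(x_i),\qquad \ell_i[\cdot]\ge0\text{ on }O_i,\qquad\operatorname{avg}t_i-\Psi(\ell)\le\mu. \tag{5}$$

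Second, all the indices, except for a fraction of at most $\mu$, satisfy the centrality condition

$$|b[\xi]|\le (KL/\mu)\,b[\hat x_i]\,\ell_i[\xi],\qquad b\in\mathcal B_i,\ \xi\in O_i. \tag{6}$$

The constant $K$ depends only on $d$ and is determined at the end of the proof.

By (5), $x$ is a $\mu$-solution and (4) holds. Any $x\in X$, with $t_i=R$ and $\ell_i=-R$, gives a $2R$-pair. It is therefore enough to turn a $\mu$-pair with $\varepsilon\le\mu\le2R$ into a $\mu/2$-pair in $O(ML^3)$ evaluations.

We choose two parameters, $h$ and $A$.

Case 1. If $M=\varepsilon^{-\kappa}$, let $h=\varepsilon^{2/(d(s+1))}$ and $A=\infty$.

Case 2. Otherwise, let $h=m^{-1/(d-1)}$ and $A=M/h=m/M$. Here $d\ge3$ and $\log m=O(L)$.

In both cases, $h^{-(d-2)/2}=M$.

*Approximation.* Let $G_i=\ell_i[\hat x_i]\ge0$, so that $\operatorname{avg}G_i\le\mu$. Let $I$ be the set of indices that satisfy (6) and have $G_i\le1$. The remaining indices form a fraction of at most $2\mu$.

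Fix $i\in I$ and drop the index. We have $\ell\le f$ on $2B$ and $\ell(x)\ge f(x)-G$. Hence $\|\nabla\ell\|\le2$ and $\ell[\cdot]\le4R$ on $Z$.

For each of the $O(L)$ levels $\alpha=2^j\mu$ in the interval $[G+\mu,\,2(4R+1+\mu)]$, define

$$Y_\alpha=\{y\mid \ell[(y,\tau)]\le\alpha\ \text{ for some }(y,\tau)\in O\}.$$

This is a known compact set that contains a neighborhood of $x$. Choose $y_1,\dots,y_d\in Y_\alpha$ maximizing $|\det(y_1-x,\dots,y_d-x)|$, and put

$$Q=\Big\{\sum_k\lambda_k(y_k-x)\ \Big|\ |\lambda_k|\le1\Big\}.$$

By Cramer's rule, $Y_\alpha\subset x+Q$. We apply Lemma 4.2 at every level. All the elements are treated simultaneously, so this takes $O(ML^3)$ evaluations.

Let $b\in\mathcal B$, $\beta=b[\hat x]$, and $v=b-\ell$. Note that $0\le\beta\le C$. Since $v(y)=\ell[\xi]-b[\xi]$, condition (6) gives

$$\operatorname{osc}_{x+Q}v\le4d\max_{Y_\alpha}|v|\le4d(\alpha+KL\alpha\beta/\mu). \tag{7}$$

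There is a second estimate. Assumption (B) gives $f(x+u)\le f(x)+(f'(x),u)+2\|u\|^s$. Consequently, for $0<r\le1$,

$$r\|\nabla b-f'(x)\|\le\beta+2r^s,\qquad r\|\nabla\ell-f'(x)\|\le G+2r^s.$$

Optimizing in $r$, we obtain

$$\operatorname{osc}_{x+Q}v\le C(\alpha+\beta)^{1-1/s}. \tag{8}$$

Now let $\xi=(y,\tau)$ belong to the improved outer model, and put

$$\alpha(\xi)=\ell[\xi]+G+\mu.$$

We use a level between $\alpha(\xi)$ and $2\alpha(\xi)$. Observe that $-b[\xi]\le v(y)$ and $-v(x)\le\beta$. With $S=\alpha(\xi)+\beta$, Lemma 4.2 and (7)–(8) yield

$$-b[\xi]\le CS+CLh\min\{\alpha(\xi)\beta/\mu,\ S^{1-1/s}\}.$$

The minimum is at most $S\min\{S/\mu,S^{-1/s}\}\le S\varepsilon^{-1/(s+1)}$. In Case 2, it is also at most $AS$ when $\alpha(\xi)\le A\mu$. Thus, in both cases,

$$-b[\xi]\le CLM\big(\alpha(\xi)+b[\hat x]\big)\qquad\text{whenever }\alpha(\xi)\le A\mu. \tag{9}$$

*Multipliers.* Perform $2T$ iterations of the method of Section 3, where $T=\lceil C'nLM\rceil$ and $C'$ is a large constant. Since $p=O(L)$, this takes $O(ML^3)$ evaluations.

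Let $I'=\{i\in I\mid|\mathcal F_i|<n\}$. By Lemma 3.2(i),

$$\frac1m\sum_{i\in I'}\sum_{t\in\mathcal F_i}\alpha_i(\hat z_i^t)\le40p'\mu/\delta+2n\mu\le Cn\mu. \tag{10}$$

Discard every iteration at which some $i\in I'$ fails with $\alpha_i(\hat z_i^t)>A\mu$. In Case 1 there are none. In Case 2 there are at most $Cnm/A=CnM\le T$, by (10). Let $\mathcal T$ be a set of $T$ remaining iterations.

Define

$$e_i=\begin{cases}(CLM/T)\sum_{t\in\mathcal F_i}\alpha_i(\hat z_i^t),& i\in I',\\ 3Rn/T,& i\notin I,\ |\mathcal F_i|<n,\\ 3R,&|\mathcal F_i|\ge n,\end{cases}$$

with $C$ taken from (9). For $C'$ large enough, (9) and the bound $|b[\cdot]|\le3R$ give

$$\frac1T\sum_{t\in\mathcal T\cap\mathcal F_i}b[\hat z_i^t]\ge-\delta\,b[\hat x_i]-e_i \tag{11}$$

for all $i$ and all $b\in\mathcal B_i$. Likewise, (10) and Lemma 3.2(ii) give

$$\operatorname{avg}e_i\le(1+6R)\delta\mu.$$

*Update.* Set

$$\hat x_i^+=\frac1{1+\delta}\Big(\frac1T\sum_{t\in\mathcal T}\hat z_i^t+\delta\hat x_i+(0,e_i)\Big),\qquad \ell_i^+=\frac1T\sum_{t\in\mathcal T}a_i^t.$$

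Then $x^+\in X$, and $\ell_i^+[\cdot]\ge0$ on the final outer model. By (11),

$$(1+\delta)\,b[\hat x_i^+]\ge\frac1T\sum_{t\in\mathcal T\setminus\mathcal F_i}b[\hat z_i^t]\ge0. \tag{12}$$

Hence $t_i^+\ge f_i(x_i^+)$.

Let $\bar\Psi$ be the mean of $\Psi(a^t)$ over $\mathcal T$. Concavity gives $\bar\Psi\le\Psi(\ell^+)$. By Lemma 3.2(iii), $\operatorname{avg}t_i\le\bar\Psi+2\mu$, and

$$(1+\delta)(\operatorname{avg}t_i^+-\bar\Psi)\le(24+2+1+6R)\delta\mu\le\mu/2.$$

This proves (5) for the new pair.

Finally, let $|\mathcal F_i|<n$. This excludes a fraction of at most $2\delta\mu\le\mu/2$ of the indices. The element passes at $T/2$ or more iterations of $\mathcal T$. Take square roots in Lemma 3.1(ii), sum over these iterations, and use the Cauchy–Schwarz inequality and (12). We obtain

$$|b[\xi]|\le\frac{8Cp}{\delta\mu}\,b[\hat x_i^+]\,\ell_i^+[\xi].$$

The constant here comes from Lemma 3.1 and does not depend on $K$. Since $p=O(L)$, this is (6) for $\mu/2$, with a suitable $K=K(d)$. □

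## 6. Lower Complexity Bounds

In this section, an evaluation may return the whole germ of each $f_i$ at $x_i$, and hence its derivatives of all orders. Methods may be randomized. They must succeed with probability at least $1/2$ on every problem.

**Theorem 6.1.** Let $d\ge3$. Consider problems (1) with at most $m$ elements that satisfy (A) and (B), in which $X$ is a polytope and $f_i\in C^\infty$.

(i) If $\varepsilon$ is small enough and $m\ge\varepsilon^{-2}$, every method needs at least $\varepsilon^{-\kappa}L^{-C}$ evaluations in the worst case.

(ii) Let $M_0=\min\{\varepsilon^{-\kappa},m^{1/2-1/d}\}$. As $M_0\to\infty$, every method needs at least $M_0^{1-o(1)}$ evaluations in the worst case.

We hide a chain of $T$ table lookups in the elements. Lemma 6.2 shows that an approximate solution reveals the chain. Lemma 6.3 shows that the chain has to be followed one lookup at a time. The auxiliary notation of Sections 3–5 is not used here.

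*Parameters.* Let $T=D^\nu$ be large. We use two choices:

(I) $\nu=1$ and $D=T$;

(II) $D=2^\nu$ and $T=2^{\nu^2}$.

Put $r=\lceil\log_2(8T^2)\rceil$ and $H=\nu Dr^{3(\nu-1)}$. Let $P$ be the least power of two with $P\ge4Tr^3$.

For $\vartheta=cP^{-1/(d-2)}$, a packing of the unit sphere in $\mathbb R^{d-1}$ provides $P$ pairs $e_{a,0},e_{a,1}$ with two properties. The angle within each pair is $\vartheta$, and vectors from different pairs are at angle at least $3\vartheta$. Put $h=1-\cos\vartheta$, and let $q$ be the least power of two with

$$hq\ge8dr^4H. \tag{13}$$

Then $q^d\ge P$ and $\log q=O(r)$.

*Tables.* Let $\mathbb F$ be the field with $2^{r^3}$ elements, written as bit strings. Fix distinct nonzero points $\zeta_u\in\mathbb F$, indexed by $u\in\mathbb F_q$. Fix also $P$ distinct polynomials $\pi_a$ over $\mathbb F_q$, of degree at most $d$ and with zero constant terms.

An *address* is a pair $(a,v_0)\in\{1,\dots,P\}\times\mathbb F_q$. Its *curve* is the graph of $\pi_a+v_0$ in $\mathbb F_q^2$. Distinct curves have at most $d$ common points. For each $a$, exactly one curve passes through a given point.

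A *table* stores at each address a polynomial $\phi$ over $\mathbb F$ of degree at most $q/2$. There is one table for each stage $t\in\{0,\dots,T-1\}$, each of $D^{\nu-1}$ labels, and each of $r$ slots. All the stored polynomials are independent and uniformly distributed.

*Elements.* Each table has an element for every point $(u,v)\in\mathbb F_q^2$ and every bit position $k\le r^3$. With $W=qD^{\nu-1}$, the total number of elements is

$$m_T=TD^{\nu-1}r^4q^2=Dr^4W^2.$$

For such an element and for each $a$, take the address $(a,v_0)$ whose curve passes through $(u,v)$. Let $\phi$ be the polynomial stored there, and let $\beta_a$ be the $k$th bit of $\phi(\zeta_u)$.

Write the points of $\mathbb R^d$ as $(\tau,z)$ with $z\in\mathbb R^{d-1}$. Put $\Delta=h/(32Tr^4)$, and define

$$\lambda_{a,j}(\tau,z)=(e_{a,j},z)-(1-h)\tau,$$

$$K_i=\{(\tau,z)\mid\|z\|\le\tau,\ \ \lambda_{a,1-\beta_a}(\tau,z)\le\Delta\ \text{ for all }a\}.$$

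The set $K_i$ contains $0$ and all the points $(1,e_{a,\beta_a})$. Let

$$f_i=\omega(\operatorname{dist}(\cdot,K_i))/4,\qquad\omega(t)=\int_0^t\min\{u,1\}^{s-1}du.$$

These functions are convex and 1-Lipschitz. For $s>1$, the gradient is a composition of nonexpansive maps with $v\mapsto\|v\|^{s-2}v/4$, whose Hölder constant is at most 1. Hence (B) holds.

*Runs.* A *run* is an arbitrary choice of polynomials $\phi_{t,1},\dots,\phi_{t,r}$ of degree at most $q/2$ for every stage $t$. Its states are

$$\sigma_0=0,\qquad\sigma_{t+1}=\sum_{j=1}^r\phi_{t,j}(0).$$

At stage $t$, the run has $r$ addresses, one for each slot. They are read from $r$ disjoint groups of bits of $\sigma_t$. This is possible because $r\log_2(Pq)\le r^3$.

The run also has a label at stage $t$. Let $t_1,\dots,t_\nu$ be the digits of $t$ in base $D$, the most significant first. Let $t|j$ be obtained from $t$ by replacing all digits after the $j$th by zeros. For $1\le j<\nu$, encode $(\sigma_{t|1},\dots,\sigma_{t|j})$ injectively as a polynomial over $\mathbb F_D$ of degree less than $r^3$. The value of this polynomial at $t_{j+1}$ is the $j$th component of the label. For choice (I), there is only one label.

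Each run defines a vector in $B^{m_T}$. For stage $t$ and slot $j$, take the table with the run's label, and let $(a,v_0)$ be the run's address. For every $(u,v)$ on its curve and every $k$, give the corresponding element the argument $(1,e_{a,\beta})$, where $\beta$ is the $k$th bit of $\phi_{t,j}(\zeta_u)$. All other elements get the argument $0$.

Let $X$ be the convex hull of the vectors of all runs. It does not depend on the contents of the tables.

The *true run* always chooses the polynomials stored at its addresses. Its vector lies in $\prod_iK_i$, so $F^*=0$. Denote its states by $\sigma_t^*$.

For any run, call stage $t$ *right* if $\sigma_{t|j}=\sigma^*_{t|j}$ for $j=1,\dots,\nu$, and *wrong* otherwise. A *collision* is a wrong stage whose label agrees with that of the true run.

**Lemma 6.1.** A maximal interval of wrong stages contains at most $H$ collisions.

**Proof.** A window of level $j$ is the set of stages with given first $j$ digits. Call it wrong if its tuple $(\sigma_{t|1},\dots,\sigma_{t|j})$ differs from the true one. The window of level 0 is not wrong. All subwindows of a wrong window are wrong.

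In a wrong window of level $j<\nu$, the $j$th component of the label is correct for at most $r^3$ values of the next digit. By induction, a wrong window of level $j$ contains at most $r^{3(\nu-j)}$ collisions.

Let the interval begin just after the right stage $t_0$. It is a union of maximal wrong windows. A window whose first stage is wrong is itself wrong. So the parent of each of these maximal windows begins with a right stage, and therefore contains $t_0$. It follows that there are at most $D$ maximal windows of each level. □

**Lemma 6.2.** Let $x\in X$ be a convex combination in which the true run has weight at most $1/2$. Then

$$\max_i\operatorname{dist}(x_i,K_i)\ge3\Delta/2,\qquad F(x)\ge\Delta^s/(8W).$$

**Proof.** The true run has $U=Tr^4q$ nonzero arguments. For an element with true argument $(1,e_{a,\beta})$, put $\lambda_i=\lambda_{a,1-\beta}$. Let $\Lambda(x)=\sum\lambda_i(x_i)$, where the sum is over these $U$ elements.

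The function $\lambda_i$ vanishes at $0$ and at the true argument. It equals $h$ at $(1,e_{a,1-\beta})$, and it is at least $-2$ at every argument of every run. We estimate $\Lambda$ at the vector of a run, one stage at a time.

- A right stage contributes zero if the run chooses the true polynomials.
- Any other right stage contributes at least $hq/2$, because distinct polynomials differ at $q/2$ or more of the points $\zeta_u$. Call such a stage a deviation.
- A wrong stage that is not a collision contributes zero.
- A collision contributes at least $-2dr^4$. Indeed, a slot with the true address contributes a nonnegative amount, and any other slot meets at most $dr^3$ of the $U$ elements.

Every run other than the true one has a deviation. Every maximal interval of wrong stages immediately follows a deviation. By Lemma 6.1 and (13), such a run has

$$\Lambda\ge hq/2-2dr^4H\ge hq/4.$$

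Hence $\Lambda(x)\ge hq/8=4\Delta U$.

Since $\operatorname{dist}(x_i,K_i)\ge(\lambda_i(x_i)-\Delta)/2$, the mean distance over the $U$ elements is at least $3\Delta/2$. The bound on $F$ follows from Jensen's inequality and $U/m_T=1/W$. □

**Lemma 6.3.** There is $r_0>0$ with the following property. Suppose that an evaluation reveals each function $\operatorname{dist}(\cdot,K_i)$ on the ball of radius $r_0$ about $x_i$. Then a method using $T-1$ evaluations guesses $\sigma_T^*$ with probability less than $1/4$.

**Proof.** We first show that an evaluation reads at most one bit of each element. Consider the sets

$$E_a=\{(\tau,z)\mid\|z\|\le\tau,\ \max_j\lambda_{a,j}(\tau,z)\ge\Delta\}.$$

In $E_a$, we have $\|z\|\ge\Delta$, and $z$ is within angle $\vartheta$ of the $a$th pair. So these sets are at positive distances from one another.

Let $y'$ be the projection of $y$ onto the cone $\|z\|\le\tau$. If $y'$ lies in no $E_a$, it is also the projection of $y$ onto $K_i$. If $y'\in E_a$, project $y$ onto the cone intersected with the $a$th constraint alone. The result lies in $E_a$, so it satisfies all the other constraints. In this case, $\operatorname{dist}(y,K_i)$ depends only on $\beta_a$.

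The map $y\mapsto y'$ is nonexpansive. Hence, for small $r_0$, the answer on a ball depends on at most one bit, and the center determines which bit this is.

We may assume that the method is deterministic. We give it the following extra information.

- When it reads a bit of $\phi(\zeta_u)$, it receives the whole value.
- When it has requested more than $q/2$ values of $\phi$, it receives $\phi$. We then call this address of the table *open*.
- After evaluation $t$, it receives all the tables of the stages below $t$.

Given this information, the undisclosed polynomials are independent and uniform subject to their known values. For each of them, $\phi(0)$ is uniform on $\mathbb F$. In every table, at most $2Tqr^3\le Pq/2$ addresses are ever opened.

After $t$ evaluations, the method knows the true label and the true addresses of stage $t$. Let $\mathcal E_t$ be the event that one of these addresses is not open. The event $\mathcal E_0$ is certain.

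On $\mathcal E_t$, the state $\sigma_{t+1}^*$ is conditionally uniform, so its $r$ addresses are independent and uniform. The next query is already determined, and so is the set of addresses that will be open after it. For each of the at most $T$ labels, all $r$ addresses are open with probability at most $2^{-r}$.

Thus $\mathcal E_{T-1}$ fails with probability at most $T^22^{-r}\le1/8$. If it holds, then $\sigma_T^*$ is conditionally uniform on $\mathbb F$. □

**Proof of Theorem 6.1.** Convolve the functions $f_i$ with a smooth probability kernel of radius less than $r_0$. This preserves (B), and Lemma 6.3 applies to the germs of the smoothed functions.

Put $\varepsilon_T=\Delta^s/(16W)$, and take the radius small enough. By Lemma 6.2, every representation of an $\varepsilon_T$-solution as a convex combination of runs gives weight greater than $1/2$ to the true run. Such a solution therefore determines $\sigma_T^*$. By Lemma 6.3, at least $T$ evaluations are needed.

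It remains to compare the parameters. Let $Y=T^{d/(d-2)}$.

For choice (I), both $W$ and $1/\Delta$ equal $Y$ up to powers of $\log T$. Hence $\varepsilon_T\ge T^{-1/\kappa}(\log T)^{-C}$ and $m_T\le TY^2(\log T)^C$. Taking $T=\lceil\varepsilon^{-\kappa}L^{-C}\rceil$ with $C$ large proves (i).

For choice (II), both $D$ and $H$ are $T^{o(1)}$. Hence $W=Y^{1+o(1)}$, and

$$\varepsilon_T=T^{-1/\kappa-o(1)},\qquad m_T=T^{2d/(d-2)+o(1)}.$$

Consecutive admissible values of $T$ differ by a factor $T^{o(1)}$. This proves (ii). □

## 7. Inequality Constraints

Let $X$ satisfy (A), and let $c_i:\mathbb R^d\to\mathbb R$ be concave and 1-Lipschitz. Assume that the system

$$x\in X,\qquad c_i(x_i)\ge0,\quad i=1,\dots,m, \tag{14}$$

has a solution. We look for $x\in X$ with $c_i(x_i)\ge-\varepsilon$ for every $i$.

**Theorem 7.1.** For $d\ge2$, a deterministic method finds such a point in

$$O\big(\varepsilon^{-(1-2/d)}\log^4(m/\varepsilon)\big)$$

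evaluations. For $d\ge3$ and small $\varepsilon$, every method of the kind considered in Section 6 needs at least $\varepsilon^{-(1-2/d)}L^{-C}$ evaluations on some solvable system with $m\le\varepsilon^{-3}$, a polytope $X$, and $c_i\in C^\infty$.

**Proof.** Let $f_i=(-c_i)_+$. Then $F^*=0$ and $0\le f_i\le3\sqrt d$ on $2B$, so no normalization is needed. We include the zero function among the cuts.

Suppose that $x\in X$ and $\max_if_i(x_i)\le\alpha$, where $\varepsilon\le\alpha\le R$. Any $x\in X$ qualifies for $\alpha=R$. We show how to halve $\alpha$.

Apply Lemma 4.2 with $\ell=0$, $Q=2B$, and $h=\varepsilon^{2/d}$. Then perform $T=\lceil C'n(1+h/\alpha)\rceil$ iterations of the multipliers method with $\ell=0$, $I=\emptyset$, and $\mu=\alpha/m$.

Since $2\delta\mu<1/m$, Lemma 3.2(ii) shows that every element fails fewer than $n$ times. Since $\tau_i^t\ge0$, Lemma 3.2(iii) gives $\tau_i^t\le24\delta\alpha$ for every $i$.

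Let $b\in\mathcal B_i$ and $\beta=\alpha-b(x_i)\ge0$. When the element passes, $b(z_i^t)\le24\delta\alpha$. When it fails, Lemma 4.2 gives $b(z_i^t)\le4\alpha+\beta+Ch$. Put

$$x^+=\Big(T^{-1}\sum_tz^t+\delta x\Big)\Big/(1+\delta).$$

For $C'$ large enough,

$$(1+\delta)\,b(x_i^+)\le24\delta\alpha+(n/T)(4\alpha+\beta+Ch)+\delta(\alpha-\beta)\le\alpha/2.$$

Thus $f_i(x_i^+)\le\alpha/2$. There are $O(L)$ halvings, and $n=O(\log^2(m/\varepsilon))$. This proves the upper bound.

For the lower bound, use choice (I) of Section 6. Let $c_i$ be a smoothing of $r_1-\operatorname{dist}(\cdot,K_i)$ with radius $r_1<\min\{r_0,\Delta/8\}$. The true run solves (14). By Lemmas 6.2 and 6.3, accuracy $\Delta$ requires $T$ evaluations. Since $\Delta\ge T^{-d/(d-2)}(\log T)^{-C}$, we may take $T=\lceil\varepsilon^{-(1-2/d)}L^{-C}\rceil$. Then $m_T\le\varepsilon^{-3}$ for small $\varepsilon$. □

## 8. Concluding Remarks

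Theorems 5.1 and 6.1 determine the size-independent evaluation complexity of (1), up to logarithmic factors, for all $d\ge2$ and $s\in[1,2]$. For elements of two variables, a suitable method has the kind of size independence observed in Ref. 1. For three or more variables, an explanation of that observation must use more than convexity, small elements, and Lipschitz gradients.

Three questions remain open.

First, we have not determined the exponent of $m$ at high accuracy. It lies between $1/2-1/d$ and $1/2-1/(2d-2)$.

Second, the polytope of Section 6 is given by exponentially many vertices and couples the elements in a complicated way. Our lower bounds do not cover the chain structure of discretized optimal control problems.

Third, Step 1 of the multipliers method solves a convex program. It would be useful to know when a few Newton steps can replace it without increasing the number of evaluations.
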